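# Is Deeper Learnable whenever Shallow is Good?

Claude

*Autonomous unpublished manuscript*

## Abstract

Malach and Shalev-Shwartz showed that gradients vanish at initialization on Cantor distributions whose negative examples lie in the fine levels. They also observed that training succeeds when the coarse levels carry enough weight. We ask how far the hardness extends, for the symmetric Cantor set of depth $n$ and known ratio $\lambda$, moved by an unknown shift. The answer changes exactly at the middle-thirds set. For $\lambda\le1/3$, every fractal distribution is learnable in polynomial time, whatever its approximation curve $P$. For a dense set of ratios in $(1/3,1/2)$, no curve helps: the best worst-case error attainable with $T$ statistical queries is $1-P(\Theta(\log T))\pm T^{-\Omega(1)}$, and one hidden layer attains it. Under a standard cryptographic assumption, no polynomial-time algorithm gets past level $n^\epsilon$. The proof shows that a Cantor set with two affine maps can execute branching programs.

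## 1 Introduction

A deep network can represent a fractal of depth $n$ with $O(n)$ neurons, while a shallow one needs exponentially many. Malach and Shalev-Shwartz [13] asked when training can exploit this advantage. They attached to each fractal distribution an **approximation curve** $P$, such that networks of depth $O(j)$ and constant width reach error $1-P(j)$. For the middle-thirds Cantor set, they proved that a curve which is flat on the first levels forces the gradient to vanish at a random initialization. In the other direction, their experiments suggest that a steadily rising curve makes the distribution learnable.

Their hardness theorem is restricted to one initialization, to gradient methods, and to curves that start flat. We show that all three restrictions can be removed. It suffices to hide the position of the Cantor set and to increase its ratio from $1/3$ by an arbitrarily small amount.

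For example, take the linear curve $P(j)=\frac12+\frac j{2n}$. Networks of growing depth then improve at a steady rate, down to zero error. Yet polynomially many statistical queries leave error $\frac12-O(\frac{\log n}{n})$ (Theorem 3). Under a cryptographic assumption, every efficient algorithm leaves error $\frac12-o(1)$ (Theorem 4).

Two upper bounds show that little room remains. A one-hidden-layer learner matches the query bound, up to a constant factor in the number of levels (Theorem 1). The increase in the ratio is also necessary, since all ratios up to $1/3$ are easy (Theorem 2).

We use the general definition of a fractal distribution in [13], which allows any distribution inside each level. Our hard distributions are not uniform inside the levels, so they do not contradict the experiments reported there.

## 2 Related Work

The expressivity results of [13] were developed further by Dym, Sober and Daubechies [8]. Malach, Yehudai, Shalev-Shwartz and Shamir [14] proved, under regularity conditions, that weak approximation by a simpler class is *necessary* for gradient-based learning. We study *sufficiency*. Informative intermediate levels do suffice in several hierarchical models [1, 7, 17], and our results show that this fails for fractal distributions.

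Hardness of learning automata goes back to Kearns and Valiant [12]. Statistical-query hardness of parities is due to Kearns [10] and Blum et al. [4], with a version for gradients in [18]. The last steps of our lower bounds are these standard arguments, combined with Barrington's theorem [3].

Hard problems with one unknown number are also known. Regev [16] hides the frequency of a periodic distribution, and Damgård [6] proposed hiding a shift of the quadratic residues. The closest precedent for our construction is the P-completeness of superincreasing knapsack, due to Karloff and Ruzzo [9], where digits act as gates. There the weights are chosen freely to fit the circuit. Here they must be the powers of a single number, fixed for all programs and all depths. To our knowledge this simulation, the threshold at $1/3$, and the hardness for prescribed curves are new.

## 3 Preliminaries

Fix $\lambda\in(0,\frac12)$, and let $F_0(x)=\lambda x$ and $F_1(x)=\lambda x+1-\lambda$. For a binary word $w$ of length $i$, write
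$$F_w=F_{w_1}\circ\dots\circ F_{w_i},\qquad F_w(z)=\langle w\rangle+\lambda^iz,\qquad \langle w\rangle=(1-\lambda)\sum_{k=1}^i w_k\lambda^{k-1}.$$
We use $\langle w\rangle$ for words over $\{-1,0,1\}$ too. Given a shift $\theta\in[-1,1]$, set
$$K_i=\theta+\bigcup_{w\in\{0,1\}^i}F_w([0,1]).$$
The *gaps of level* $i+1$ are the open intervals $\theta+F_w((\lambda,1-\lambda))$ with $|w|=i$.

A *fractal distribution* of depth $n$ and margin $\gamma>0$ is a distribution on $\mathbb R\times\{\pm1\}$ with equally likely labels. Its positive examples lie in $K_n$, at distance at least $\gamma$ from the complement, and its negative examples lie in $K_0\setminus K_n$. Its approximation curve is defined by
$$1-P(j)=\Pr[x\in K_j,\ y=-1].$$
A *curve* is any nondecreasing $P$ on $\{0,\dots,n\}$ with $P(0)=\frac12$ and $P(n)=1$. We round real arguments down and put $P(j)=1$ for $j>n$. By [13, Theorem 3], some ReLU network of width 10 and depth $2j+2$ has error at most $1-P(j)$.

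The learner knows $\lambda,n,\gamma$ and $P$, but not $\theta$. It may output any classifier. We consider two models.

- A *$T$-query learner* adaptively chooses $T$ functions $\phi:\mathbb R\times\{\pm1\}\to[-1,1]$. For each, it receives $\mathbb E\,\phi(x,y)$ up to an adversarial error of $1/T$. Its computation is unrestricted.
- An *efficient learner* is a family of randomized polynomial-size circuits that map a sample and a test point to a label. This covers every polynomial-time algorithm whose output can be evaluated in polynomial time.

## 4 Learnability

### 4.1 Shallow Learners

We begin with a baseline that holds for every ratio.

**Theorem 1.** *For every $j\le n$ and $\epsilon>0$, a network with one hidden layer, width $O(2^j)$ and error at most $1-P(j)+\epsilon$ can be learned with $\mathrm{poly}(2^j,1/\epsilon)$ examples and operations. It can also be learned by a $T$-query learner with $T=O(2^j\epsilon^{-1}\log(1/\gamma))$.*

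**Proof.** The set $K_j$ is a union of $2^j$ intervals and has error $1-P(j)$. Such unions are agnostically learnable by dynamic programming [11]. Each union $U$ is the set where $-\mathrm{dist}(x,U)\ge0$, and this function is a network of the stated size.

For queries, shrink the intervals of $K_j$ to a grid of spacing $\gamma$. This loses no positive example. Estimate the distribution function of each label, and its left limits, on the grid. To do so, query with tolerance $\alpha$, and bisect every interval whose endpoint estimates differ by more than $4\alpha$. Each round splits $O(1/\alpha)$ intervals, and the resulting accuracy is $O(\alpha)$. Take $\alpha$ to be a small multiple of $\epsilon2^{-j}$, and output the union of $2^j$ grid intervals with the least estimated error. ∎

In particular, if $\log(1/\gamma)=O(n)$, $T\ge n^2$ and $n$ is large, then $T$ queries give error at most $1-P(\frac15\log_2T)+T^{-1/5}$.

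### 4.2 Ratios up to One Third

For small ratios, all $n$ levels can be learned.

**Theorem 2.** *Let $\lambda\le1/3$. Every fractal distribution of depth $n$ can be learned to error $\epsilon$, with probability $1-\delta$, from $O(\frac n\epsilon\log\frac n\delta)$ examples in polynomial time. It can also be learned to error $\epsilon$ by a $T$-query learner with $T=\mathrm{poly}(n,1/\epsilon,\log(1/\gamma))$.*

**Proof.** Since $2\lambda\le1-\lambda$, the three maps $z\mapsto\lambda z+e(1-\lambda)$, $e\in\{-1,0,1\}$, send $(-1,1)$ to disjoint subintervals of itself. So a real number has at most one representation $\langle e\rangle+\lambda^nz$ with $e\in\{-1,0,1\}^n$ and $|z|<1$. It can be found digit by digit.

Take one positive example $x_0=\theta+F_v(z_0)$, where $|v|=n$ and $0<z_0<1$. Let $(e(x),z(x))$ be the representation of $x-x_0$, if there is one. By uniqueness, $x$ is in the interior of $K_n$ exactly when the representation exists and
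$$v+e(x)\in\{0,1\}^n,\qquad 0<z_0+z(x)<1.$$
Thus the target is an axis-parallel box in $n+1$ computable features.

As in [5], output the smallest box containing the positive examples. It accepts no negative example. After $M$ examples, each of its $2n+2$ faces cuts off positive mass at most $\epsilon/(2n+2)$, except with probability $\exp(-M\epsilon/(2n+2))$. A union bound gives the first claim. Appendix A treats finite precision and the query model. ∎

## 5 Hardness Analysis

For an integer $B$, let $P^B(i)=P(B\lceil i/B\rceil)$. This curve agrees with $P$ at every multiple of $B$ and is nowhere smaller, so it is at least as favorable to shallow networks.

In Appendix B we construct a **dense set $\Lambda\subset(\frac13,\frac12)$ of algebraic numbers**. Each $\lambda\in\Lambda$ comes with a constant $B$. All the hard distributions below have depth $n$, examples with $O(n)$ bits, and margin $\gamma=\lambda^{n+B}/8$, which is within a constant factor of the largest possible margin.

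### 5.1 Hardness for Every Curve

Our first lower bound is unconditional and matches Theorem 1.

**Theorem 3.** *For each $\lambda\in\Lambda$ there is a constant $C$ such that the following holds for every $n$, every curve $P$ and every $T\ge2$. For every $T$-query learner there are a fractal distribution with curve $P^B$ and a valid oracle for which, with probability at least $1-4/T$, the learner's error is at least*
$$1-P(C\log T)-1/T.$$

The second covers all efficient algorithms. It uses weak pseudorandom functions in $\mathsf{NC}^1$.

**Assumption 1.** *There are Boolean functions $f_m(s,u)$, with $u\in\{0,1\}^m$ and a random key $s$ of polynomial length, computed by fan-in-two circuits of depth $O(\log m)$, with the following property. Polynomial-size circuits have negligible advantage in distinguishing polynomially many pairs $(u,f_m(s,u))$, with independent uniform $u$, from pairs whose second entries are independent fair bits.*

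This follows from the decisional Diffie–Hellman assumption, from the hardness of factoring Blum integers [15], or from learning with errors with a superpolynomial modulus-to-noise ratio [2].

**Theorem 4.** *Suppose Assumption 1 holds. Fix $\lambda\in\Lambda$, $\epsilon\in(0,1)$ and an efficient learner. For all large $n$ and every curve $P$, there is a fractal distribution with curve $P^B$ on which the learner's expected error is at least*
$$1-P(n^\epsilon)-1/n.$$

The rounding of the curve disappears if more maps are allowed. When $B$ divides $n$, the set $K_n$ is also generated in $n/B$ steps by $2^B$ maps. Relative to that system our distributions have curve $i\mapsto P(Bi)$, which can be prescribed exactly.

The proofs are in Appendices B and C, and the idea is as follows. Above $1/3$, the Cantor set contains many approximate arithmetic progressions. At $\lambda=\sqrt2-1$, for instance, $\langle011\rangle,\langle100\rangle,\langle110\rangle$ form an exact one. Three such words can serve as digits $0,1,2$.

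We tune $\lambda$ so that the third word falls slightly short of its place. Whenever the digit 2 is read, the shortfall reappears as carries into later positions. A position that receives two units therefore acts as an AND gate. The shift supplies some of the units and the example supplies the others. The resulting gates run a branching program, and its output decides whether the example falls into a gap.

### 5.2 Implications

Theorem 3 applies to the whole trajectory of a gradient method, for any architecture and any initialization.

**Corollary 1.** *Let $\lambda\in\Lambda$ and $P(j)=\frac12+\frac j{2n}$. Train a model with $W$ parameters for $S$ gradient steps, with per-example partial derivatives in $[-1,1]$. Suppose each coordinate of the population gradient is supplied up to an adversarial error $1/T$, where $T\ge\max(WS,n,2)$. Then on some fractal distribution with curve $P^B$, the error is at least $\frac12-O(\frac{\log T}n)$ with probability at least $1-4/T$.*

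**Proof.** The procedure is a $T$-query learner. ∎

SGD and Adam on samples, run in polynomial time, fall under Theorem 4.

Next, consider distributions with $b$-bit examples and margin at least $2^{-b}$. Call $\lambda$ *tractable* if all of them can be learned to expected error $\epsilon$ with resources $\mathrm{poly}(n,b,1/\epsilon)$.

**Corollary 2.** *Every $\lambda\le1/3$ is tractable, while the tractable ratios form a meagre subset of $(\frac13,\frac12)$. This holds unconditionally for query learners, and under Assumption 1 for efficient learners.*

The proof is in Appendix D. A meagre set can have full measure, and our method does not settle the following.

**Question 1.** *Is Lebesgue-almost every $\lambda\in(\frac13,\frac12)$ intractable?*

## A Completing the Proof of Theorem 2

**Precision.** Run the algorithm with a dyadic $\lambda'\le\lambda$ of $O(n+\log(1/\gamma))$ bits, chosen so that every endpoint of $K_n$ moves by less than $\gamma/2$. The positive examples lie more than $\gamma/2$ inside the new set. So does every point accepted by their smallest box. Hence all accepted points lie in the original $K_n$, and the error analysis is unchanged.

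**Queries.** We first need a substitute for the example $x_0$. We find points $x^{(i)}$ in the interior of $K_i$, for $i=0,\dots,n$, using the following procedure.

Suppose we can query a measure of mass bounded below by a constant, supported at least $\gamma$ inside an unknown subinterval of $[-1,2]$. Bisect repeatedly. At each midpoint, estimate the total mass on each closed side, and move toward the larger estimate. After $O(\log(1/\gamma))$ queries of small constant tolerance, we have a point $z$ such that both $(-\infty,z+\gamma/2]$ and $[z,\infty)$ have positive mass. Then $z$ is interior to the unknown interval. Applying this to the positive examples gives $x^{(0)}$.

Now suppose $x^{(i)}=\theta+F_v(z_0)$ with $|v|=i<n$. For a positive example $x=\theta+F_w(z)$ with $|w|=i$, decoding $i$ digits of $x-x^{(i)}$ gives $w-v$. So a query can compute
$$x'=x-\langle w-v\rangle=\theta+F_v(z).$$
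This point lies within $\lambda^i$ of $x^{(i)}$, and at least $\gamma$ inside $K_n$.

Split this range into seven equal bins. Each is shorter than the gap length $(1-2\lambda)\lambda^i$, so the points $x'$ in one bin lie in a single component of $K_{i+1}$. Seven queries find a bin of constant mass, and the procedure above gives $x^{(i+1)}$.

Finally, use $x^{(n)}$ as $x_0$, with tolerance $\alpha$ a small multiple of $\epsilon/n$. In each digit coordinate, keep the values whose estimated positive mass exceeds $\alpha$. Kept values do occur, and each discarded value has mass at most $2\alpha$. For the coordinate $\lambda^nz(x)$, bisection finds a lower cutoff with positive mass at most $2\alpha$ below it, and with some positive mass at or below the cutoff plus $\gamma/2$. Find an upper cutoff symmetrically. By the margin, the resulting box lies inside the target, and it misses mass $O(n\alpha)\le\epsilon$. ∎

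## B Running a Program in a Cantor Set

For $\pi_1,\dots,\pi_L\in S_5$, put $a_1=1$ and $a_{\tau+1}=\pi_\tau(a_\tau)$. The *value* of the sequence is $\mathrm{val}=1$ if $a_{L+1}\ne1$, and $\mathrm{val}=0$ otherwise. A *split program* for $f(s,u)$ is such a sequence with value $f(s,u)$, in which each letter $\pi_\tau$ depends only on the key $s$ or only on the input $u$.

### B.1 A fixed pattern of carries

Take the *nodes* to be the five states $a\in[5]$, then the pairs $(a,\pi)\in[5]\times S_5$, and last an output node $\star$. Give the $i$-th node $v$ the number $q(v)=4^i$, and let $R=4q(\star)$. Sums of at most three of these numbers are below $R$. By uniqueness of base-4 expansions:

$(*)$ If two sums of at most three numbers $q(v)$ are congruent modulo $R$, they involve the same multiset of nodes.

We use three kinds of *wires*:

- $a\to(a,\pi)$, with delay 0;
- $(a,\pi)\to\pi(a)$, with delay 1;
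- $a\to\star$ for $a\ne1$, with delay 1.

A wire $v\to v'$ of delay $k$ has *length* $kR+q(v')-q(v)>0$. No wire is a loop, so by $(*)$ the lengths are distinct. Let $\Delta$ be the set of lengths. It does not depend on the program.

The *site* $(\tau,v)$ is the integer position $\tau R+q(v)$. Given $\pi_1,\dots,\pi_L$, define the *drive* $d_p$ to be 2 at the site $(1,1)$. Define it to be 1 at the following sites, and 0 elsewhere:

- $(\tau,a)$, for $2\le\tau\le L+1$ and all $a$;
- $(\tau,(a,\pi_\tau))$, for $1\le\tau\le L$ and all $a$;
- $(L+2,\star)$.

Let $\Phi$ consist of the sites $(\tau,a_\tau)$ for $1\le\tau\le L+1$, the sites $(\tau,(a_\tau,\pi_\tau))$ for $1\le\tau\le L$, and the site $(L+2,\star)$ if $\mathrm{val}=1$. A *signal* is a pair $(p',o)\in\Phi\times\Delta$, and it *lands* at $p'+o$. Let $z_p$ be $d_p$ plus the number of signals landing at $p$.

**Lemma 1.** *For every $p$ we have $z_p\in\{0,1,2\}$, and $z_p=2$ exactly when $p\in\Phi$.*

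**Proof.** A signal from $(\tau,v_0)$ along a wire $v\to v'$ of delay $k$ lands at
$$(\tau+k)R+q(v_0)+q(v')-q(v).\tag{1}$$
Call it *proper* if $v_0=v$, and *stray* otherwise. A proper signal lands at the site $(\tau+k,v')$. A stray signal lands at no site, since $(*)$ would then force $v\in\{v_0,v'\}$.

At sites, then, only proper signals count, and there are three cases.

- $(\tau,a)$ receives one signal if $2\le\tau\le L+1$ and $a=a_\tau$, and none otherwise.
- $(\tau,(a,\pi))$ receives one if $1\le\tau\le L+1$ and $a=a_\tau$, and none otherwise.
- $(\tau+1,\star)$ receives one if $1\le\tau\le L+1$ and $a_\tau\ne1$, and none otherwise.

Adding the drive proves the claim at all sites.

It remains to show that two distinct stray signals never land together. Suppose they do, and mark the data of the second with tildes. By (1) and $(*)$, the multisets $\{v_0,v',\tilde v\}$ and $\{\tilde v_0,\tilde v',v\}$ coincide. Since $v\notin\{v_0,v'\}$, we obtain
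$$v=\tilde v,\qquad \{v_0,v'\}=\{\tilde v_0,\tilde v'\},\qquad \tau+k=\tilde\tau+\tilde k.$$
If $v_0=\tilde v_0$, the two signals are the same. Otherwise $v_0=\tilde v'$ and $\tilde v_0=v'$. Put $\tau_0=\tau-\tilde k=\tilde\tau-k$. Then two different wires leaving the site $(\tau_0,v)$ both end in $\Phi$.

Only states have more than one outgoing wire. Among their delay-0 targets at most one is in $\Phi$, and this requires $\tau_0\le L$. Their delay-1 target is in $\Phi$ only if $\tau_0=L+1$. This is a contradiction. ∎

### B.2 Choosing the ratio

A single equation in $\lambda$ builds all these carries into the Cantor set. This is the only place where $\lambda>1/3$ is used.

**Lemma 2.** *Every open interval in $(\frac13,\frac12)$ contains an algebraic $\lambda$ for which there are $\ell$ and words $A_0,A_1,A_2\in\{0,1\}^\ell$ with the following properties. Writing $\beta=\lambda^\ell$ and $h=\langle A_1\rangle-\langle A_0\rangle$, we have $4\beta\le1-2\lambda\le h\le1$ and*
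$$\langle A_2\rangle=\langle A_0\rangle+2h-h\sum_{o\in\Delta}\beta^o.\tag{2}$$

**Proof.** Fix $\lambda_-<\lambda_0<\lambda_+$ in the interval. Since $1/\lambda_0<3$, the greedy expansion $1=\sum_{i\ge1}e_i\lambda_0^i$ has digits $e_i\in\{0,1,2\}$. Write $e_i=e_i'+e_i''$ as a sum of two bits, and set
$$A_0=0\,e_1'\cdots e'_{\ell-1},\qquad A_1=1\,0\cdots0,\qquad A_2=1\,e_1''\cdots e''_{\ell-1}.$$
For every $\lambda$ we have $0\le\langle A_0\rangle\le\lambda$ and $\langle A_1\rangle=1-\lambda$, which gives the bounds on $h$. Equation (2) says that $\lambda$ is a root of the integer polynomial
$$H_\ell(\lambda)=(1-\lambda)\Big(\sum_{i=1}^{\ell-1}e_i\lambda^i-1\Big)+h(\lambda)\sum_{o\in\Delta}\lambda^{\ell o}.$$
As $\ell\to\infty$, this tends to $(1-\lambda)(\sum_ie_i\lambda^i-1)$, which is negative at $\lambda_-$ and positive at $\lambda_+$. So for large $\ell$ the polynomial $H_\ell$ is nonzero and has a root between them. Taking $\ell$ large also ensures $4\lambda_+^\ell\le1-2\lambda_+$. ∎

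Let $\Lambda$ be the set of ratios given by Lemma 2. Fix $\lambda\in\Lambda$ and put $B=\ell R$. Define
$$\kappa=h\sum_{v\to v'\text{ of delay }1}\beta^{\,q(\star)+q(v')-q(v)}.$$
The exponents are distinct integers in $[1,R/2]$, so $\lambda^B\le\kappa\le2\beta$.

**Lemma 3.** *Let $N=(L+3)R$. For every $\pi_1,\dots,\pi_L$ there is a binary word $w$ of length $B(L+3)$ such that*
$$\sum_{0\le p<N}\beta^p\big(\langle A_0\rangle+hd_p\big)=F_w(\kappa\cdot\mathrm{val}).$$

**Proof.** By Lemma 1 we may take $w=A_{z_0}A_{z_1}\cdots A_{z_{N-1}}$. By Lemma 1 and (2),
$$\langle w\rangle=\sum_{p<N}\beta^p\big(\langle A_0\rangle+hz_p\big)-h\sum_{(p',o)\in\Phi\times\Delta}\beta^{p'+o}.$$
Each signal that lands before $N$ is counted once in some $z_p$, and so cancels. By (1), the signals landing at or after $N$ are exactly those from $(L+2,\star)$ along wires of delay 1. They exist only if $\mathrm{val}=1$. Hence
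$$\langle w\rangle=\sum_{p<N}\beta^p\big(\langle A_0\rangle+hd_p\big)-\beta^N\kappa\cdot\mathrm{val}.$$
Since $F_w(z)=\langle w\rangle+\beta^Nz$, the claim follows. ∎

### B.3 Separating the key from the input

The left side of Lemma 3 is a sum of terms, each depending on at most one letter. We can therefore move the key's terms into the shift. We also need examples at the coarse levels that reveal nothing about the key.

**Lemma 4.** *Suppose $f$ has a split program of length $L$. There are shifts $\theta_s\in[-1,0]$, and points $x_\tau(u)$, $x_\tau^-$, $x^+$ that do not depend on $s$, such that for all $s$ and $u$:*

1. *For $\tau\ge L+3$, we have $x_\tau(u)=\theta_s+F_w(\lambda+\kappa f(s,u))$ for some $w$ of length $B\tau$.*
2. *For $\tau\ge0$, we have $x^-_\tau=\theta_s+F_w(\lambda+\xi)$ for some $w$ of length $B\tau$ and some $\xi\in[\beta,3\beta]$.*
3. *We have $x^+=\theta_s+F_w(\lambda)$ for some $w$ of length $B(L+3)$.*

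**Proof.** Let $d^s_p\in\{0,1\}$ be the part of the drive that comes from the key letters. Set
$$\theta_s=-h\sum_p\beta^pd_p^s,\qquad c_\tau=\lambda^{B\tau+1}+\sum_{p<\tau R}\beta^p\langle A_0\rangle.$$
For item 1, pad the program with identity letters to length $\tau-3$. Write its drive as $d^s+d^u$, where $d^u$ does not depend on $s$. Put $x_\tau(u)=c_\tau+h\sum_p\beta^pd^u_p$ and apply Lemma 3.

For the other items, let $w$ be the concatenation of the words $A_{d_p^s}$ over $0\le p<\tau R$. Then
$$c_\tau-\theta_s=F_w(\lambda+\xi'),\qquad \xi'=h\sum_{p\ge\tau R}\beta^{p-\tau R}d_p^s.$$
The position $\tau R$ is not a site, so $0\le\xi'\le2\beta$. Also $\xi'=0$ when $\tau>L$. Take $x^-_\tau=c_\tau+\lambda^{B\tau}\beta$ and $x^+=c_{L+3}$. ∎

## C Proofs of Theorems 3 and 4

### C.1 The distributions

Suppose $f$ has a split program of length $L$, and $f(s,\cdot)$ is exactly balanced for every key in use. Let $j=B(L+3)<n$, and recall that $\gamma=\lambda^{n+B}/8$. Consider the points of Lemma 4 with $B\tau<n$. They are of two kinds.

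- The point $\theta_s+F_w(\lambda)=\theta_s+F_{w01\cdots1}(1)$ is the right endpoint of a component of $K_n$.
- The point $\theta_s+F_w(\lambda+\xi)$, with $\lambda^B\le\xi\le3\beta$, lies in a gap of level $B\tau+1$. Since $1-2\lambda\ge4\beta$, it is at least $\lambda^{B\tau+B}\ge8\gamma$ from both ends of the gap.

Subtract $3\gamma$ from all these points. Each point is a sum of at most $n$ terms, each depending on at most one input letter. Round these terms to $O(n)$ bits, with total error at most $\gamma$, and keep the same names for the rounded points. Points of the first kind now lie at least $2\gamma$ inside $K_n$. Points of the second kind lie at least $2\gamma$ inside their gaps.

Define $\mathcal D_s$ as follows. Draw $\tau$, with $0\le B\tau<n$, with probability $\omega_\tau=2(P(B\tau+B)-P(B\tau))$.

- If $\tau<L+3$, output $(x^+,1)$ or $(x^-_\tau,-1)$ with equal probability.
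- Otherwise, draw $u$ uniformly and output $(x_\tau(u),(-1)^{f(s,u)})$.

The negative mass at level $B\tau+1$ is $\omega_\tau/2$. So $\mathcal D_s$ is a fractal distribution with shift $\theta_s$, margin $\gamma$ and curve $P^B$.

Let $\mathcal D_*$ be the same distribution, except that in the second case the label is an independent fair sign. It does not depend on $s$. The second case has probability $2(1-P(j))$, so
$$\text{every classifier has error at least }1-P(j)\text{ on }\mathcal D_*.\tag{3}$$

### C.2 Proof of Theorem 3

Let $m=\lceil4\log_2T\rceil$ and $f(s,u)=s\cdot u\bmod2$, with $s\in\{0,1\}^m\setminus\{0\}$. Take $\sigma=(13)(24)$ and $\zeta=(12)$. The four letters $\sigma^{s_i},\zeta^{u_i},\sigma^{s_i},\zeta^{u_i}$ multiply to $((12)(34))^{s_iu_i}$. So $f$ has a split program of length $4m$, and $j=B(4m+3)\le C\log T$. If $j\ge n$ the theorem is trivial, so assume $j<n$.

For a query $\phi$, put
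$$\psi(u)=\tfrac12\sum_{\tau\ge L+3}\omega_\tau\big(\phi(x_\tau(u),1)-\phi(x_\tau(u),-1)\big).$$
Then $|\psi|\le1$, and
$$\mathbb E_{\mathcal D_s}\phi-\mathbb E_{\mathcal D_*}\phi=\mathbb E_u\big[(-1)^{s\cdot u}\psi(u)\big].$$
By Parseval's identity, this exceeds $1/T$ in absolute value for at most $T^2$ keys.

Let the oracle return $\mathbb E_{\mathcal D_*}\phi$ whenever that answer is valid, and the true value otherwise. Fix the learner's random bits, and run it with the answers $\mathbb E_{\mathcal D_*}\phi$. This determines $T$ queries and a classifier $g$. Treat $\mathbf 1[g(x)\ne y]$ as one more query.

For all but $(T+1)T^2$ keys, the actual run coincides with this one, and the errors of $g$ on $\mathcal D_s$ and $\mathcal D_*$ differ by at most $1/T$. By (3), the error on $\mathcal D_s$ is then at least $1-P(j)-1/T$. The fraction of exceptional keys is at most $2T^3/(2^m-1)\le4/T$. Averaging over the random bits gives a single key as required. ∎

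### C.3 Proof of Theorem 4

Barrington's theorem [3] states that a fan-in-two circuit of depth $D$ is computed by a product of at most $4^D$ elements of $S_5$, each determined by one input bit. The product is the identity when the output is 0, and a fixed 5-cycle otherwise.

Apply it to the balanced function $f(s,(u,r))=f_m(s,u)\oplus r$, where $r$ is one extra bit. This gives a split program of length $L=m^{O(1)}$. Take $m=\lfloor n^{\epsilon'}\rfloor$, with $\epsilon'>0$ small enough that $L+3\le n^{\epsilon/2}$ for large $n$. Then $j\le n^\epsilon$ for large $n$.

Suppose that for infinitely many $n$ there is a curve $P$ for which the learner has expected error below $1-P(j)-1/n$ on every $\mathcal D_s$. We build a distinguisher for Assumption 1.

Given a pair $(u,b)$, draw $\tau$ and a fair bit $r$. If $\tau<L+3$, produce an example as in the first case of the definition of $\mathcal D_s$. Otherwise produce $(x_\tau(u,r),(-1)^{b\oplus r})$. The point is a sum of hardwired $O(n)$-bit constants selected by the bits of $(u,r)$, and $\tau$ can be sampled to within total variation $2^{-n}$. So this takes a polynomial-size circuit that does not use $s$. Run the learner on all examples but the last, and accept if it mislabels the last.

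Up to negligible sampling error, pseudorandom pairs give independent examples from $\mathcal D_s$, and the acceptance probability is below $1-P(j)-1/n$. Random pairs give independent examples from $\mathcal D_*$, and by (3) the acceptance probability is at least $1-P(j)$. Since $n=m^{O(1)}$, this contradicts Assumption 1. ∎

## D Proof of Corollary 2

The first claim is Theorem 2. For $\lambda\in\Lambda$, let $U(\lambda,n)$ be an open neighborhood of $\lambda$ in $(\frac13,\frac12)$ on which every endpoint of $K_n$ moves by less than $\gamma=\lambda^{n+B}/8$. All examples in Appendix C are at least $2\gamma$ from these endpoints. So the distributions built for $\lambda$ are also fractal distributions, with margin $\gamma$, for every ratio in $U(\lambda,n)$. Put
$$G=\bigcap_{k\ge1}\ \bigcup\big\{U(\lambda,n):\ \lambda\in\Lambda,\ n\ge k,\ B(\lambda)\le\log n\big\}.$$
Each union is open and contains the dense set $\Lambda$. Hence the complement of $G$ is meagre.

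A ratio in $G$ inherits the hard distributions for infinitely many $n$, with $B\le\log n$. Their bit length and $\log(1/\gamma)$ are $O(n)$, with absolute constants. Take the curve with $P(i)=\frac12$ for all $i<n$.

For $T=\lceil n^{\log n}\rceil$, the proof of Theorem 3 has $j=O(\log^3n)<n$, and gives expected error $\frac12-o(1)$. The proof of Theorem 4 uses only $B\le n^{\epsilon/2}$ and the bound on the bit length, so it gives the same conclusion for efficient learners. Therefore no ratio in $G$ is tractable. ∎
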